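\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Var}{Var}
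\DeclareMathOperator{\Cov}{Cov}

\title{Channel Capacity and the Complexity of Sampling\\ in the Nonconvex Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p^*\propto e^{-U}$ on $\R^d$, where $U$ is $L$-smooth. If $U$ is $m$-strongly convex at distances beyond $R$, Langevin algorithms sample from $p^*$ at cost $\mathrm{poly}(d)\,e^{O(LR^2)}$. We allow the failure of convexity to depend on direction, bounding it by the support function of an arbitrary symmetric convex set $K$, and ask how the optimal cost depends on the shape of $K$. The answer is the Shannon capacity of a Gaussian channel. For every $K$, at any fixed condition number $L/m\ge18$, the optimal number of queries is $\exp(\Theta(\Capa(K/\sqrt m+\sqrt L R\,B)))$ up to polynomial factors, where $B$ is the unit ball. For arbitrary condition numbers and $d\ge LR^2$, our upper and lower bounds on the exponent differ by at most a polylogarithm of the capacity. The capacity can be far smaller than both the energy barrier, which governs Langevin dynamics, and the Gaussian width, which governs mean-field approximation. The algorithm needs no decomposition of $U$ into convex and nonconvex parts. The lower bound holds for every local oracle.
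\end{abstract}

\section{Introduction}

Consider the task of drawing a sample from
\[
p^*(x)\propto\exp(-U(x)),\qquad x\in\R^d,
\]
using evaluations of an $L$-smooth potential $U$ and its gradient. Without further structure this takes a number of evaluations exponential in $d$. \citet{cheng} showed that the dimension leaves the exponent under a two-point condition:
\begin{equation}\label{e:iso}
\ip{\nabla U(x)-\nabla U(y)}{x-y}\ge m|x-y|^2\qquad\text{whenever }|x-y|>R.
\end{equation}
Under \eqref{e:iso}, overdamped and underdamped Langevin MCMC both take $\mathrm{poly}(d,1/\eps)\,e^{O(LR^2)}$ steps. That paper closes by asking which other structural assumptions keep sampling tractable, in particular which ones soften the exponential in $LR^2$. It also raises the use of Metropolis filters and higher derivatives.

Condition \eqref{e:iso} describes nonconvexity by a single number. It does not distinguish a potential that is nonconvex along one coordinate from one that is nonconvex in all directions. We replace it by
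\begin{equation}\label{e:aniso}
\ip{\nabla U(x)-\nabla U(y)}{x-y}\ge m|x-y|^2-h_K(x-y)\qquad\text{whenever }|x-y|>R,
\end{equation}
where $K$ is a symmetric convex set and $h_K(v)=\max_{\theta\in K}\ip\theta v$. For example, \eqref{e:aniso} holds when $U=V+f$, where $V$ satisfies \eqref{e:iso} and $\nabla f$ takes its values in $K/2$. If $f$ is an empirical risk with a nonconvex Lipschitz loss, then $K$ is a polytope generated by the data. If $f$ sees $x$ through a smoothing operator, then $K$ is an ellipsoid.

Langevin dynamics cannot exploit the shape of $K$. As soon as $K$ contains a vector of length $G$, the class contains a double well with a barrier of order $G^2/m$, and the diffusion needs time $e^{\Omega(G^2/m)}$ to cross it. We show that the best algorithm is governed by a different quantity,
\[
\Capa(K)=\sup\,\{I(\theta;\theta+\xi):\ \theta\text{ a random vector in }K\}.
\]
Here $I$ is mutual information and $\xi$ is a standard Gaussian vector independent of $\theta$. This is the capacity of the Gaussian channel whose inputs are restricted to $K$. Roughly, $e^{\Capa(K)}$ counts the points of $K$ that can be told apart through thermal noise.

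Theorems~\ref{t:lower} and~\ref{t:upper} give the following picture, in which $B$ is the unit ball and $\kappa=L/m$.

\begin{theorem}[informal]
Fix $\kappa\ge18$. For every $d$, $R$ and $K$, the number of queries that is necessary and sufficient for sampling under \eqref{e:aniso} is
\[
\exp\Big(\Theta\big(\Capa(K/\sqrt m+\sqrt LR\,B)\big)\Big),
\]
up to a factor $\mathrm{poly}(d,1/\eps)$. When $\kappa$ is allowed to grow, it suffices to make
\[
\mathrm{poly}(d,\kappa,1/\eps)\,\exp\Big(O(LR^2)+\widetilde O\big(\Capa(K/\sqrt m)\big)\Big)
\]
queries, where $\widetilde O$ hides only logarithms of the capacity. For $d\ge LR^2$ this exponent is optimal up to those logarithms.
\end{theorem}

This answers the question of \citet{cheng} for all assumptions of the form \eqref{e:aniso}. At fixed condition number, such an assumption allows sampling with $\mathrm{poly}(d)$ queries if and only if the capacity is $O(\log d)$. Metropolis filters and higher derivatives do not change the order of the exponent.

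The savings can be large. Take $m=1$ and a set $K$ of radius $G$. The Langevin exponent $G^2$ drops to $G\sqrt{\log n}$ for an empirical risk with $n$ data points. It drops to $G^{2/(2\alpha+1)}$ for an operator whose singular values decay like $i^{-\alpha}$. In these examples no logarithm is lost at any condition number (Section~\ref{s:examples}).

\paragraph{Related work:}
Convergence of the Langevin diffusion under \eqref{e:iso} is due to \citet{eberle}, and \citet{cheng} analyzed its discretizations. \citet{ma} introduced a comparison with a nearby convex potential, a device we use inside each of our cells. \citet{lu} recently obtained dimension-free contraction in every Wasserstein distance. Building on \citet{openai}, \citet{guo} made the dimension dependence subpolynomial under a log-Sobolev inequality. Their dimension factor is much better than ours, which we do not optimize. All of these guarantees pay at least the relaxation time of the diffusion, so under \eqref{e:aniso} their exponent is at least of order $G^2/m$. The exponent is the subject of this paper.

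The size of the set of gradients is central to the theory of nonlinear large deviations. \citet{chatterjee} and \citet{austin} measure it by covering numbers, and \citet{eldan} by Gaussian width. These are structural results for perturbations of a known product or Gaussian measure. On the algorithmic side, \citet{koehler} sample Ising models with a few outlying eigenvalues by combining a grid on a low-dimensional subspace with annealing and tempering. This is the closest precursor of our algorithm that we know. In our setting $K$ need not be low-dimensional, the condition is one-sided, and the convex part of $U$ is unknown. The relevant cells therefore cannot be listed in advance and have to be searched for.

Lower bounds obtained by hiding a mode appear in \citet{ge}, \citet{chak} and \citet{he}. \citet{vence} found the sharp dimension-free cost $\Theta(Ge^{G^2/8})$ for $G$-Lipschitz tilts of a standard Gaussian. That problem corresponds to a Euclidean ball $K$, and the constant there is more precise than ours. These constructions use Euclidean cutoffs, which a general $K$ does not allow.

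Our tools include the proximal sampler \citep{lee,chen}, the comparison between capacity and metric entropy \citep{yang}, the duality theorem for entropy \citep{ams}, and a mean-width estimate of \citet{ms}.

\section{Notation, definitions and assumptions}

We write $|\cdot|$ for the Euclidean norm, $B$ for its closed unit ball, and $\xi$ for a standard Gaussian vector. The letters $c,C$ denote positive universal constants that may change between occurrences. For a compact convex symmetric set $T$, let $T^\circ=\{h_T\le1\}$ and $\rad(T)=\max_{\theta\in T}|\theta|$. A set is \emph{$r$-separated} if its pairwise distances exceed $r$. We write $M(T,r)$ for the largest size of an $r$-separated subset of $T$. We write $N(T,T')$ for the least number of translates of $T'$ that cover $T$, so $N(T,rB)\le M(T,r)$.

\subsection{Assumptions on the potential $U$}

Let $L\ge m>0$ and $R\ge0$, and let $K\subset\R^d$ be compact, convex and symmetric about the origin. The class $\cU(L,m,R,K)$ consists of the potentials with the following properties.
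\begin{enumerate}[label=(A\arabic*)]
\item\label{a1} $U$ is differentiable and $\nabla U$ is $L$-Lipschitz.
\item\label{a2} $\nabla U(0)=0$.
\item\label{a3} Inequality \eqref{e:aniso} holds.
\end{enumerate}
The case $K=\{0\}$ is exactly the class of \citet{cheng}. The change of variables $x\mapsto x/\sqrt m$ turns $\cU(L,m,R,K)$ into $\cU(\kappa,1,\sqrt mR,K/\sqrt m)$ and preserves $LR^2$. In the proofs we therefore take $m=1$, and we normalize $U(0)=0$.

\subsection{Query complexity and capacity}

An algorithm is given $d,L,m,R,K$ and $\eps$. It is randomized and adaptive, and a query at $x$ returns $(U(x),\nabla U(x))$. Let $Q(\eps)$ be the least worst-case number of queries with which an algorithm can output, for every $U\in\cU(L,m,R,K)$, a point whose law is within $\eps$ of $p^*$ in total variation. Only queries are counted. We set
\[
\cC=\Capa(K/\sqrt m),\qquad \cC_*=\Capa(K/\sqrt m+\sqrt LR\,B).
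\]
By Lemmas~\ref{l:cap} and~\ref{l:examples}, up to universal constant factors,
\begin{equation}\label{e:cstar}
1+\cC_*\asymp1+\cC+d\log(1+LR^2/d).
\end{equation}
The last term is of order $LR^2$ when $d\ge LR^2$.

\section{Lower bound}

\begin{theorem}\label{t:lower}
Let $\kappa\ge18$. For every $d$, $R$ and $K$,
\[
Q(1/2)\ge c\,e^{c\,\cC_*}-2 .
\]
The bound still holds if a query at $x$ reveals the germ of $U$ at $x$. It also holds if the required accuracy is $1/\sqrt L$ in the Wasserstein distance $W_1$.
\end{theorem}

The hard instances come from a code for the Gaussian channel. We place one well at each codeword, and then deepen a single, unknown well. The deepened region is a ball for a seminorm built from the differences of codewords. This choice keeps all gradients of the perturbation inside $K$. It also makes the regions for different codewords disjoint, so a query tests at most one codeword, however far from the origin it is placed. The proof is in Appendix~\ref{s:lowerproof}.

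\section{Upper bound}

The upper bound uses one more parameter. Let $\cW(K)$ be the infimum of all $w\ge1$ for which some seminorm $\|\cdot\|$ satisfies
\begin{equation}\label{e:W}
h_K(v)\le\|v\|+\sqrt w\,|v|\quad\text{for all }v,\qquad\text{and}\qquad\P(\|\xi\|\le w)\ge e^{-w}.
\end{equation}

\begin{theorem}\label{t:upper}
For all $d,L,m,R,K$ and $0<\eps\le1/2$,
\begin{equation}\label{e:upper}
Q(\eps)\le\Big(\frac{d\kappa}\eps\Big)^{C}\exp\Big(CLR^2+C\,\cC\log^3\big(2+\min\{\kappa,\cC\}\big)\Big).
\end{equation}
In addition,
\begin{equation}\label{e:upperW}
Q(\eps)\le\Big(\frac{d\kappa}\eps\Big)^{C}\exp\Big(CLR^2+C\,\cW(K/\sqrt m)\Big).
\end{equation}
The same bounds hold for accuracy $\eps/\sqrt m$ in $W_1$.
\end{theorem}

Together, the two theorems characterize the complexity at every fixed condition number.

\begin{corollary}\label{c:main}
For each $\kappa\ge18$ there is a constant $C_\kappa$ such that, for all $d,R,K$ and $0<\eps\le1/2$,
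\[
c\,\cC_*-C\ \le\ \log(2+Q(\eps))\ \le\ C_\kappa\,\cC_*+C\log(d\kappa/\eps).
\]
\end{corollary}

For $K=\{0\}$, the optimal exponent is thus of order $d\log(1+LR^2/d)$. In particular, when $d\ge LR^2$, no algorithm avoids the exponential dependence on $LR^2$ in the theorems of \citet{cheng}.

\subsection{A cell construction}

From here on $m=1$. Write
\[
D_U(x,v)=U(x+v)-U(x)-\ip{\nabla U(x)}v .
\]
The algorithm covers most of the mass of $p^*$ by convex cells on which $U$ is nearly convex. It finds them by successive refinement. The shapes of the cells are fixed in advance by the following data.

\begin{definition}\label{d:ladder}
Let $\rho\ge1$ and $\rho_j=2^j\rho$, and let $J\ge0$ be the least integer with $\rho_J\ge\rad(K)$. Put $A_J=\R^d$. A \emph{ladder with base $\rho$} consists of closed convex symmetric sets $A_j$ and finite sets $\Delta_j$, for $0\le j<J$, such that:
\begin{enumerate}[label=(L\arabic*)]
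\item\label{L1} $D_U(x,v)\ge|v|^2/8-8\rho_j^2$ for all $U\in\cU(L,1,R,K)$, $x\in\R^d$ and $v\in4A_j$;
\item\label{L2} $\E\dist(3\xi,A_j)\le\rho_j$;
\item\label{L3} $60\rho_jB\cap(4A_{j+1}+A_j)\subset\Delta_j+A_j$, and $\sum_{j<J}\log|\Delta_j|\le\rho^2$.
\end{enumerate}
\end{definition}

The three conditions say that cells are thin enough for $U$ to be nearly convex on them, wide enough to hold thermal fluctuations, and few in number. For a set $\Gamma$ of positive volume, let $Z(\Gamma)=\int_\Gamma e^{-U}$ and let $p_\Gamma$ be $p^*$ conditioned on $\Gamma$. Let
\[
\Omega=R_\Omega B,\qquad R_\Omega^2=8\big(\rho_J^2+2\rho^2+d\log(4L)\big).
\]
The short and long runs in Algorithm~\ref{alg} are runs of the proximal sampler confined to a cell. They are specified in Lemma~\ref{l:cell}.

\begin{algorithm}[h]
\caption{Sampling by cell refinement}\label{alg}
\KwIn{A ladder $(A_j,\Delta_j)_{j<J}$ and an oracle for $(U,\nabla U)$.}
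Let $\cL_J$ be the list whose only entry is $\Omega$\;
\For{$j=J-1,\dots,0$ \emph{and each} $\Gamma\in\cL_{j+1}$}{
Obtain a point $Y\in\Gamma$ from a short run in $\Gamma$\;
For each $z\in\Delta_j$, add $(Y+z+2A_j)\cap\Omega$ to $\cL_j$ if it has positive volume\;}
Estimate $Z(\Gamma)$ for each $\Gamma\in\cL_0$ by long runs\;
Choose $\Gamma\in\cL_0$ with probability proportional to its estimate, and draw $X\in\Gamma$ by a long run\;
Output $X$ with probability $1/\#\{\Gamma'\in\cL_0:X\in\Gamma'\}$; otherwise repeat the previous step\;
\end{algorithm}

\begin{proposition}\label{p:ladder}
Let $0<\eps\le1/2$. If there is a ladder whose base satisfies $\rho^2\ge LR^2+\log(10/\eps)$, then $Q(\eps)\le(dL\rho_J)^Ce^{C\rho^2}$.
\end{proposition}

The ladder does not depend on $U$. Once it is built, the work between queries consists of convex tasks: projecting onto a cell, and sampling or integrating a Gaussian on a cell.

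\subsection{Examples}\label{s:examples}

Take $m=1$ and $R=0$. For each set $K$ below, Lemma~\ref{l:examples} shows that $c\,\cW(K)\le1+\mathcal E\le C(1+\Capa(K))$. By Theorem~\ref{t:lower} and \eqref{e:upperW}, the query complexity is then $e^{\Theta(\mathcal E)}$ up to polynomial factors, for every $\kappa\ge18$. Each set has radius $G$, so Langevin dynamics has worst-case exponent at least of order $G^2$ in every row.

\begin{center}
\begin{tabular}{llll}
\toprule
&$K$&optimal exponent $\mathcal E$&Gaussian width\\
\midrule
(a)&ball of radius $G$ in an $n$-dimensional subspace&$n\log(1+G^2/n)$&$G\sqrt n$\\
(b)&$G\conv\{\pm e_1,\dots,\pm e_n\}$, $\ \log n\le G^2\le n$, $n\ge2$&$G\sqrt{\log n}$&$G\sqrt{\log n}$\\
(c)&ellipsoid with semi-axes $Gi^{-\alpha}$, $\ 1\le\mathcal E\le d$&$G^{2/(2\alpha+1)}$&$G(\sum_ii^{-2\alpha})^{1/2}$\\
\bottomrule
\end{tabular}
\end{center}

The constants in (c) depend on $\alpha>0$. The upper bound in (b) holds for every $G$, and with arbitrary vectors $a_i\in B$ in place of $e_i$. It therefore covers smooth potentials of the form
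\[
U(x)=V(x)+\sum_{i=1}^nw_i\,\ell_i(\ip{a_i}x),\qquad|\ell_i'|\le1,\qquad\sum_i|w_i|\le G/2,
\]
with $V$ $1$-strongly convex. These include Gibbs posteriors for nonconvex losses and two-layer networks with a bound on the outer weights. Row (c) covers $U(x)=V(x)+f(Ax)$, where $f$ is $(G/2)$-Lipschitz and $A$ has singular values $i^{-\alpha}$. Rows (a) and (c) show that the Gaussian width $\E h_K(\xi)$ is not the right exponent in general.

\subsection{Proof sketch}

On a cell of level $j$, the potential is within $O(\rho_j^2)$ of a strongly convex function. Mixing in such a cell may take time $e^{\Omega(\rho_j^2)}$, which we can afford only at level $0$. The coarser levels are handled without mixing.
\begin{itemize}
\item A synchronous coupling contracts until the two copies are $O(\rho_j)$ apart, as in \citet{cheng}. A run of polynomial length therefore ends within $O(\rho_j)$ of an exact sample from the cell, even if it is stuck in the wrong well.
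\item Two exact samples differ by an element of $A_{j-1}$ plus a vector of length $O(\rho_j)$. Hence the mass of the cell lies in a few translates of $2A_{j-1}$ near the end of the run.
\item The number of translates is a covering number of a Euclidean ball by a polar body. By duality of entropy, it is controlled by the entropy of $K$ near the scale $\rho_j$.
\item Since $K$ is convex, packings at different scales can be superposed into one packing. The product of the branching numbers over all levels is then controlled by a single packing number, and so by the capacity.
\end{itemize}
We build two ladders. The first uses smoothness to discard the part of $K$ outside a ball of radius $O(\kappa\rho_j)$, and loses a factor $\log^3(2+\kappa)$. The second uses the seminorm in \eqref{e:W}, and loses at most $\log^3(2+\cC)$. The full proof is in Appendix~\ref{s:upperproof}.

\section{Discussion}

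Under a two-point convexity condition, the cost of sampling is set by the number of distinguishable places where a mode could be. The height of the barriers between those places matters for Langevin dynamics, but not for the best algorithm.

Three questions remain. First, for general $K$ and unbounded $\kappa$, our bounds differ by the logarithmic factor in \eqref{e:upper}. We do not know whether it is needed. Second, it would be interesting to combine the optimal exponent with a subpolynomial dependence on $d$. Third, we have counted queries only. Building a ladder efficiently from an implicit description of $K$ is a separate problem.

\newpage
\appendix
\section*{Appendix}

Appendix~\ref{s:index} lists the notation. Appendix~\ref{s:lowerproof} proves Theorem~\ref{t:lower}. Appendix~\ref{s:upperproof} proves Theorem~\ref{t:upper} and Corollary~\ref{c:main}. Both rely on the geometric facts in Appendix~\ref{s:geometry}, whose proofs do not depend on the other appendices.

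\section{Index of notation}\label{s:index}

\begin{tabular}{ll}
$A_j,\Delta_j,\rho_j,J$&Cell shapes, shifts, scales and top level; see Definition~\ref{d:ladder}.\\
$\cC,\cC_*$&Capacities of $K/\sqrt m$ and of $K/\sqrt m+\sqrt LR\,B$.\\
$D_U(x,v)$&$U(x+v)-U(x)-\ip{\nabla U(x)}v$.\\
$h_T,T^\circ$&Support function and polar of $T$.\\
$M(T,r),N(T,T')$&Packing and covering numbers.\\
$p_\Gamma,Z(\Gamma)$&Conditional law and unnormalized mass of $\Gamma$.\\
$\cW(K)$&See \eqref{e:W}.\\
$\Omega,R_\Omega$&The ball containing all cells, and its radius.
\end{tabular}

\section{Proofs for the lower bound}\label{s:lowerproof}

\subsection{Construction of the hard instances}

\begin{lemma}\label{l:hard}
Let $n\ge2$ and $r^2=8\log n$. Let $S\subset K/4$ be an $8r$-separated set of $n$ points with $0\in S$. Then any algorithm that samples from every $U\in\cU(9,1,0,K)$ with error at most $1/2$, in total variation or in $W_1$, makes at least $0.4(n-1)-1$ queries in the worst case. This holds even if queries reveal germs.
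\end{lemma}

\begin{proof}
Let $\cN=\{(\theta-\theta')/|\theta-\theta'|:\theta\ne\theta'\in S\}$ and $\sigma(v)=\max_{e\in\cN}\ip ev$. Then $|\cN|\le n^2$, the function $\sigma$ is a $1$-Lipschitz seminorm, and $\sigma(\theta-\theta')=|\theta-\theta'|$ for $\theta,\theta'\in S$. By the separation of $S$, we have $r\cN\subset K/16$.

\textbf{Step 1: a well at each codeword.} For a probability measure $\pi$ on $S$, write $\bar\theta=\E_\pi\theta$. Define
\[
U_0(x)=\frac12\min_\pi\Big\{\E_\pi|x-\theta|^2-\frac18\E_\pi|\theta-\bar\theta|^2\Big\}.
\]
Expanding the squares gives $U_0(x)=|x|^2/2-\varphi(x)$, where
\[
\varphi(x)=\max_\pi\Big\{\ip{\bar\theta}x-\frac7{16}\E_\pi|\theta|^2-\frac1{16}|\bar\theta|^2\Big\}.
\]
The least value of $\E_\pi|\theta|^2$ given $\bar\theta$ is a convex function of $\bar\theta$. So $\varphi$ is the convex conjugate of a $\frac18$-strongly convex function with domain $\conv S$. It follows that $\varphi$ is convex, that $\nabla\varphi$ is $8$-Lipschitz, and that $\nabla\varphi$ takes values in $\conv S\subset K/4$. In particular $\nabla U_0$ is $7$-Lipschitz. Since $U_0\ge0=U_0(0)$, we have $\nabla U_0(0)=0$. Taking $\pi$ to be a point mass gives
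\begin{equation}\label{e:U0up}
U_0(x)\le|x-\theta|^2/2\qquad\text{for all }\theta\in S.
\end{equation}

For a bound in the other direction, let $\theta_0$ be a point of $S$ nearest to $x$, and put $v=x-\theta_0$. For $\theta\in S\setminus\{\theta_0\}$, put $u=\theta-\theta_0$ and $s=\ip uv/|u|$. Then $s\le\sigma(v)$, and $|u|\ge2s$ because $\theta_0$ is nearest. We claim that
\[
|x-\theta|^2-\tfrac18|u|^2=|v|^2-2s|u|+\tfrac78|u|^2\ge|v|^2-\tfrac12\sigma(v)^2 .
\]
This is clear if $s\le0$. If $s>0$, the function $t\mapsto\frac78t^2-2st$ increases on $[2s,\infty)$ and equals $-s^2/2$ at $2s$, which proves the claim. The outer inequality also holds for $\theta=\theta_0$. Since $\E_\pi|\theta-\bar\theta|^2\le\E_\pi|\theta-\theta_0|^2$, we get $U_0(x)\ge|v|^2/2-\sigma(v)^2/4$. Summing over the possible $\theta_0$,
\begin{equation}\label{e:Z0}
\int e^{-U_0}\le n\sum_{e\in\cN}\int\exp\Big(-\frac{|v|^2}2+\frac{\ip ev^2}4\Big)dv\le\sqrt2\,n^3(2\pi)^{d/2}.
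\end{equation}

\textbf{Step 2: deepening one well.} Let $H(v)=\min_u\{r\sigma(u)+|v-u|^2/2\}$ be the Moreau envelope of $r\sigma$. Its gradient is $1$-Lipschitz and takes values in $r\conv\cN\subset(K/16)\cap rB$. Moreover,
\[
r\sigma-r^2/2\le H\le r\sigma .
\]
Let $g(s)$ equal $1$ for $s\le1$, $1-(s-1)^2/2$ on $[1,2]$, $(3-s)^2/2$ on $[2,3]$, and $0$ for $s\ge3$. Then $|g'|\le1$ and $g'$ is $1$-Lipschitz. Put $\psi=r^2g(H/r^2)$. Its gradient $g'(H/r^2)\nabla H$ is $2$-Lipschitz and takes values in $K/16$. We have $\psi=r^2$ on $\{\sigma\le r\}$ and $\psi=0$ on $\{\sigma\ge3.5r\}$.

The closed sets $E_\theta=\theta+\{\sigma\le4r\}$, $\theta\in S$, are pairwise disjoint, because $\sigma(\theta-\theta')>8r$. For $\theta\in S\setminus\{0\}$, let
\[
U_\theta(x)=U_0(x)-\psi(x-\theta).
\]
This potential agrees with $U_0$ on the open set $\R^d\setminus E_\theta$, which contains $0$. Its gradient is $9$-Lipschitz, and $x-\nabla U_\theta(x)\in K/2$ for all $x$. Hence $U_0$ and all the $U_\theta$ belong to $\cU(9,1,0,K)$.

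By \eqref{e:U0up} and a union bound,
\[
\int_{\theta+\{\sigma\le r\}}e^{-U_\theta}\ge e^{r^2}(2\pi)^{d/2}\big(1-n^2e^{-r^2/2}\big)\ge\tfrac34n^8(2\pi)^{d/2}.
\]
Comparing with \eqref{e:Z0}, the target for $U_\theta$ gives mass at least $0.9$ to $\theta+\{\sigma\le3.5r\}$. This set is at distance at least $r/2\ge1$ from $\R^d\setminus E_\theta$. Under either notion of error, the output on $U_\theta$ must therefore lie in $E_\theta$ with probability at least $0.4$.

\textbf{Step 3: counting.} Suppose the algorithm makes at most $q$ queries. Fix its randomness and run it on $U_0$. Its queries and its output meet at most $q+1$ of the sets $E_\theta$. For every other $\theta\ne0$, the run on $U_\theta$ is identical, so its output misses $E_\theta$. Averaging over the randomness gives $0.4(n-1)\le q+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}

First consider $\cU(9,1,0,K)$, and let $k=2^{-17}\Capa(K)$. Suppose $k\ge1$. By Lemma~\ref{l:cap}(ii), $\Capa(K/256)\ge2k$, so Lemma~\ref{l:cap}(i) gives $M(K/256,\sqrt k)>e^k$. Thus $K/8$ contains a $32\sqrt k$-separated set of $n=\lceil e^k\rceil$ points. Translate it so that it contains $0$; it then lies in $K/4$. Since $r^2=8\log n\le16k$, Lemma~\ref{l:hard} applies. At least
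\begin{equation}\label{e:basic}
\tfrac13\exp\big(2^{-17}\Capa(K)\big)-2
\end{equation}
queries are needed. This bound is trivial if $k<1$.

Now let $\kappa\ge18$ and $m'=L/9\ge2m$. The class $\cU(L,m,R,K)$ contains $\cU(9m,m,0,K)$. It also contains $\cU(L,m',0,(m'R/2)B)$, because $m'|v|^2-m'R|v|/2\ge m|v|^2$ for $|v|>R$. After rescaling, \eqref{e:basic} applies to these two subclasses with the sets $K/\sqrt m$ and $(\sqrt LR/6)B$. By Lemma~\ref{l:cap}(ii) and (iv), one of these sets has capacity at least $c\,\cC_*-C$. In both rescalings, a $W_1$ error of $1/\sqrt L$ becomes an error of at most $1/3$. \qed

\section{Proofs for the upper bound}\label{s:upperproof}

\subsection{Overview}

Throughout this appendix $m=1$, so $L=\kappa\ge1$. We first analyze the sampler inside one cell, then prove Proposition~\ref{p:ladder}, and then build the two ladders.

Call a probability measure $\mu$-strongly log-concave if its density is $e^{-\mu|x|^2/2}$ times a log-concave function. Let $X$ have such a law. We use the following standard facts \citep[see][]{bgl}.
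\begin{itemize}
\item The Poincar\'e constant of $X$ is at most $1/\mu$. Changing the potential by a function of oscillation $b$ multiplies this bound by at most $e^b$.
\item If $g$ is $1$-Lipschitz, then $\P(g(X)\ge\E g(X)+t)\le e^{-\mu t^2/2}$.
\item If $g$ is convex, then $\E g(X-\E X)\le\E g(\xi/\sqrt\mu)$ \citep{harge}.
\end{itemize}

\subsection{Sampling inside one cell}

\begin{lemma}\label{l:cell}
Let $U$ satisfy \ref{a1} and \ref{a2}. Let $\Gamma\subset\Omega$ be a compact convex set of positive volume, and let $b\ge1$. Suppose that
\begin{equation}\label{e:cell}
D_U(x,y-x)\ge|y-x|^2/8-b\qquad\text{for all }x,y\in\Gamma .
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item There is a $\frac14$-strongly log-concave probability measure $\nu$ with $p_\Gamma\le e^b\nu$.
\item \emph{(Short run.)} With $(dLR_\Omega)^C$ expected queries, one can generate $Y\in\Gamma$ that can be coupled with $X'\sim p_\Gamma$ so that $|Y-X'|\le4\sqrt b$ almost surely.
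\item \emph{(Long runs.)} Let $0<\delta\le1/2$. With $(dLR_\Omega/\delta)^Ce^b$ expected queries, one can sample from $p_\Gamma$ within total variation $\delta$. At the same cost one can estimate $Z(\Gamma)$ within a factor $e^\delta$, with probability at least $1-\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part (i).} Let
\[
V(y)=\sup_{x\in\Gamma}\big\{U(x)+\ip{\nabla U(x)}{y-x}+|y-x|^2/8\big\}.
\]
Then $V(y)-|y|^2/8$ is a supremum of affine functions, and \eqref{e:cell} gives $U\le V\le U+b$ on $\Gamma$. Take $\nu\propto e^{-V}\mathbf 1_\Gamma$. This also shows that $p_\Gamma$ has Poincar\'e constant at most $4e^b$.

\textbf{The Markov chain.} Let $\eta=1/(5dL)$. From $x\in\Gamma$, the proximal sampler draws $y=x+\sqrt\eta\,\xi$. It then draws its next state from
\[
\pi_y\propto e^{-F_y}\mathbf 1_\Gamma,\qquad F_y(x)=U(x)+\frac{|x-y|^2}{2\eta}.
\]
This is a two-block Gibbs sampler, and it is reversible for $p_\Gamma$.

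We can sample $\pi_y$ exactly. Put $\mu=1/\eta-L\ge4dL$. The function $F_y-\mu|\cdot|^2/2$ is convex with $2L$-Lipschitz gradient. So the map $x\mapsto x^+=\mathrm{Proj}_\Gamma(x-\nabla F_y(x)/\mu)$ is $\frac12$-Lipschitz. After $O(\log(LR_\Omega))$ iterations from a point of $\Gamma$, we reach $\hat x$ with $|\hat x^+-\hat x|^2\le1/L$. Let
\[
\ell(x)=F_y(\hat x)+\ip{\nabla F_y(\hat x)}{x-\hat x}+\frac\mu2|x-\hat x|^2,\qquad\text{so that}\qquad0\le F_y(x)-\ell(x)\le L|x-\hat x|^2 .
\]
Propose $X$ with density proportional to $e^{-\ell}\mathbf 1_\Gamma$, and accept with probability $e^{\ell(X)-F_y(X)}$. The point $\hat x^+$ minimizes $\ell$ on $\Gamma$. Together with the divergence theorem on the convex set $\Gamma$, this gives
\[
\mu\,\E|X-\hat x^+|^2\le\E\ip{\nabla\ell(X)}{X-\hat x^+}\le d .
\]
By Jensen's inequality, the acceptance probability is at least $\exp(-2Ld/\mu-2)\ge e^{-3}$. One step of the chain thus costs $O(\log(LR_\Omega))$ expected queries.

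\textbf{Part (ii).} Add \eqref{e:cell} to the same inequality with $x$ and $y$ exchanged. For $x,x'\in\Gamma$ with $|x-x'|\ge4\sqrt b$, this gives
\[
\ip{\nabla U(x)-\nabla U(x')}{x-x'}\ge|x-x'|^2/4-2b\ge|x-x'|^2/8 .
\]
Fix $y,y'$. Consider the Langevin diffusions for $F_y$ and $F_{y'}$, normally reflected in $\Gamma$ \citep{tanaka}. Start them from their stationary laws $\pi_y,\pi_{y'}$, and drive them by the same Brownian motion. Let $z_t$ be their difference. Since $\Gamma$ is convex, reflection cannot increase $|z_t|$. So whenever $|z_t|\ge4\sqrt b$,
\[
d|z_t|\le\Big(-\Big(\frac1\eta+\frac18\Big)|z_t|+\frac{|y-y'|}\eta\Big)dt .
\]
Any weak limit point of the joint law as $t\to\infty$ is therefore a coupling of $\pi_y$ and $\pi_{y'}$ under which the distance is almost surely at most
\[
\max\big\{4\sqrt b,\ |y-y'|/(1+\eta/8)\big\}.
\]
Run one copy of the chain from any point of $\Gamma$ and another from $p_\Gamma$. Use the same $\xi$ in each forward step, and this coupling in each backward step. After $n$ steps the distance is at most $\max\{4\sqrt b,\,2R_\Omega(1+\eta/8)^{-n}\}$. It suffices to take $n=O(dL\log R_\Omega)$.

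\textbf{Part (iii).} We bound the spectral gap \citep[compare][]{chen}. Let $X\sim p_\Gamma$ and $Y=X+\sqrt\eta\,\xi$. The law of $Y$ has Poincar\'e constant at most $4e^b+\eta$. For $f\in L^2(p_\Gamma)$, let $g(y)=\E_{\pi_y}f$. Then $\nabla g(y)=\eta^{-1}\Cov_{\pi_y}(f,x)$. The covariance matrix of $\pi_y$ is at most $\mu^{-1}I\preceq2\eta I$, so $|\nabla g(y)|^2\le(2/\eta)\Var_{\pi_y}f$. Hence
\[
\Var f(X)=\Var g(Y)+\E\Var_{\pi_Y}f\le(3+8e^b/\eta)\,\E\Var_{\pi_Y}f .
\]
The last expectation is the Dirichlet form of the chain, and the transition operator is positive semidefinite. So the $\chi^2$ divergence from $p_\Gamma$ decays at rate at least $c\,e^{-b}/(dL)$ per step. Start from the standard Gaussian conditioned on $\Gamma$. On $\Omega$ we have $\big|U(x)-|x|^2/2\big|\le LR_\Omega^2$, so the initial density ratio is at most $e^{2LR_\Omega^2}$. This proves the sampling claim.

To estimate $Z(\Gamma)$, let $n=\lceil LR_\Omega^2\rceil$ and $U_i=\frac inU+(1-\frac in)|\cdot|^2/2$ for $0\le i\le n$. Each $U_i$ satisfies the hypotheses of the lemma. The integral of $e^{-U_0}$ over $\Gamma$ requires no queries. The ratio of the integrals for $U_{i+1}$ and $U_i$ is the mean of $e^{U_i-U_{i+1}}\in[1/e,e]$ under the law proportional to $e^{-U_i}\mathbf 1_\Gamma$. By Hoeffding's inequality, $(2n/\delta)^C$ exact samples estimate all $n$ ratios within factors $e^{\delta/n}$, with probability at least $1-\delta/2$. Replace them by approximate samples whose total variation errors sum to at most $\delta/2$.
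\end{proof}

\subsection{Analysis of the refinement}

\begin{lemma}\label{l:bregman}
Every $U\in\cU(L,1,R,K)$ satisfies, for all $x$ and $v$,
\begin{equation}\label{e:breg1}
D_U(x,v)\ge|v|^2/2-h_K(v)-LR^2 .
\end{equation}
If $t>0$ and $T=K\cap tB$, then also
\begin{equation}\label{e:breg2}
D_U(x,v)\ge|v|^2/4-h_T(v)-5L^2h_T(v)^2/t^2-LR^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $D_U(x,v)=\int_0^1\ip{\nabla U(x+sv)-\nabla U(x)}v\,ds$. If $s|v|>R$, the integrand is at least $s|v|^2-h_K(v)$. Otherwise it is at least $s|v|^2-2Ls|v|^2$. Integrating gives \eqref{e:breg1}.

For any $u$, smoothness gives $D_U(x,v)\ge D_U(x,v-u)-L|u||v|-L|u|^2/2$. Apply \eqref{e:breg1} to $v-u$. Using $|v-u|^2/2\ge|v|^2/2-L|u||v|$ and $2L|u||v|\le|v|^2/4+4L^2|u|^2$, we obtain
\[
D_U(x,v)\ge|v|^2/4-h_K(v-u)-5L^2|u|^2-LR^2 .
\]
The support function of an intersection is an infimal convolution: $h_T(v)=\min_u\{h_K(v-u)+t|u|\}$. Choosing a minimizer $u$ gives \eqref{e:breg2}.
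\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:ladder}]
\textbf{Step 1: the top cell.} By \eqref{e:breg1}, together with $\rad(K)\le\rho_J$ and $LR^2\le\rho^2$,
\[
D_U(x,v)\ge|v|^2/4-\rho_J^2-\rho^2\qquad\text{for all }x,v.
\]
So \ref{L1} also holds for $j=J$. Taking $x=0$ and using $U(v)\le L|v|^2/2$, we get
\begin{equation}\label{e:tail}
p^*(|x|>t)\le(4L)^{d/2}\exp\big(\rho_J^2+\rho^2-t^2/8\big).
\end{equation}
In particular $p^*(\Omega)\ge1-e^{-\rho^2}$.

Every $\Gamma\in\cL_j$ has $\Gamma-\Gamma\subset4A_j$, so Lemma~\ref{l:cell} applies to it with $b=8\rho_j^2$. By \ref{L3}, every list has at most $e^{\rho^2}$ entries.

\textbf{Step 2: one refinement.} Condition on $\cL_{j+1}$ and fix $\Gamma\in\cL_{j+1}$. Write $s=\rho_{j+1}$ and $b=8s^2$. Let $\nu$ and $(Y,X')$ be as in Lemma~\ref{l:cell}, and let $X\sim p_\Gamma$ be independent of $(Y,X')$.

The function $g(x,x')=\dist(x-x',A_j)$ is convex and $\sqrt2$-Lipschitz. It is unchanged when both arguments are shifted by the mean of $\nu$. By Harg\'e's inequality and \ref{L2},
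\[
\E_{\nu\otimes\nu}\,g\le\E\dist(\sqrt8\,\xi,A_j)\le\E\dist(3\xi,A_j)\le s/2 .
\]
By concentration for $\nu\otimes\nu$ and the bound $p_\Gamma\le e^b\nu$,
\[
\P\big(g(X,X')>17.5s\big)\le\exp\big(2b-(17s)^2/16\big)\le e^{-2s^2}.
\]
Outside this event, $\dist(X-Y,A_j)\le17.5s+4\sqrt b\le30s=60\rho_j$. We can then write $X-Y=a+z$ with $a\in A_j$ and $|z|\le60\rho_j$. Since $X,Y\in\Gamma$, we also have $z\in4A_{j+1}+A_j$. By \ref{L3}, it follows that $X\in Y+\Delta_j+2A_j$. So the part of $\Gamma$ not covered by its children has expected $p^*$-mass at most $e^{-2\rho_{j+1}^2}$.

Let $\Sigma$ be the union of the cells in $\cL_0$. Summing over cells and levels,
\[
\E\,[1-p^*(\Sigma)]\le e^{-\rho^2}+\sum_{j\ge1}e^{\rho^2-2\rho_j^2}\le2e^{-\rho^2}\le\eps/5 .
\]
The total variation distance between $p_\Sigma$ and $p^*$ equals $1-p^*(\Sigma)$. If $\cL_0$ is empty we output $0$, and the error is again at most $1-p^*(\Sigma)$.

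\textbf{Step 3: combining the cells.} Use Lemma~\ref{l:cell}(iii) with $\delta=e^{-4\rho^2}$. Allow $\lceil\rho^2e^{\rho^2}\rceil\le e^{2\rho^2}$ trials in the last two lines of Algorithm~\ref{alg}, and output $0$ if all are rejected.

Suppose first that every estimate $\widehat Z(\Gamma)$ is accurate and that the samples are exact. An accepted point then has density on $\Sigma$ proportional to
\[
e^{-U(x)}\cdot\frac1{\#\{\Gamma\in\cL_0:x\in\Gamma\}}\sum_{\Gamma\in\cL_0:\,x\in\Gamma}\frac{\widehat Z(\Gamma)}{Z(\Gamma)} .
\]
So its law is within a factor $e^{2\delta}$ of $p_\Sigma$. Each trial is accepted with probability at least $e^{-\rho^2}$, so all are rejected with probability at most $e^{-\rho^2}$. Accounting for inaccurate estimates and inexact samples, the output is within
\[
(e^{2\delta}-1)+e^{-\rho^2}+e^{\rho^2}\delta+e^{2\rho^2}\delta\le2e^{-\rho^2}\le\eps/5
\]
of $p_\Sigma$ in total variation.

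There are at most $Je^{\rho^2}$ short runs, and the long runs have $b=8\rho^2$. The expected number of queries is thus at most $(dL\rho_J)^Ce^{C\rho^2}$. Stop and output $0$ if the count reaches $2/\eps$ times this bound. By Markov's inequality this adds at most $\eps/2$ to the error, and $2/\eps\le e^{\rho^2}$.
\end{proof}

\subsection{Two ladders}

We verify \ref{L2} through small-ball probabilities. The function $x\mapsto\dist(3x,A)$ is $3$-Lipschitz, so Gaussian concentration below the mean gives
\begin{equation}\label{e:smalltomean}
\P(3\xi\in A)\ge e^{-a}\quad\Longrightarrow\quad\E\dist(3\xi,A)\le3\sqrt{2a}.
\end{equation}

\begin{lemma}\label{l:ladder1}
There is a universal constant $C_1$ with the following property. Let $k\ge1$ satisfy $M(K,\sqrt k)\le e^k$, and let $\lambda=\log^3(2+L)$. Then a ladder exists for every base $\rho$ with $\rho^2\ge C_1\lambda k+LR^2$.
\end{lemma}

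\begin{proof}
We choose $C_1\ge4$ large at the end; the constants $c,C$ below do not depend on it. Put
\[
T_j=K\cap10L\rho_jB,\qquad r_j=\rho_j/\sqrt{C_1\lambda},\qquad\text{so that}\qquad\sqrt k\le r_j\le\rho_j/2 .
\]
Let $S_j$ be a maximal $r_j$-separated subset of $T_j$, and let $P_j=\conv(\pm S_j)$. Then $P_j\subset T_j\subset P_j+r_jB$. Define $A_j=\rho_j^2P_j^\circ$.

\emph{Condition \ref{L1}.} If $v\in4A_j$, then $h_{T_j}(v)\le4\rho_j^2+\rho_j|v|/2$. Hence
\[
h_{T_j}(v)\le5\rho_j^2+\frac{|v|^2}{16},\qquad\frac{5L^2h_{T_j}(v)^2}{(10L\rho_j)^2}\le1.6\rho_j^2+\frac{|v|^2}{40}.
\]
Substituting into \eqref{e:breg2} and using $LR^2\le\rho_j^2$ gives \ref{L1}.

\emph{Condition \ref{L2}.} Both $|S_j|$ and $M(P_j,r_j)$ are at most $e^k$. Apply Lemma~\ref{l:smallball} with $r=r_j$ and $\Lambda=10L\sqrt{C_1\lambda}$. With probability at least $e^{-Ck}$,
\[
h_{P_j}(\xi)\le Cr_j\sqrt k\,\log^3(2+\Lambda)\le Cr_j^2\,\lambda\log^3C_1=\frac{C\log^3C_1}{C_1}\,\rho_j^2 .
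\]
For large $C_1$ the right side is at most $\rho_j^2/3$, and then \eqref{e:smalltomean} gives \ref{L2}.

\emph{Condition \ref{L3}.} Let $\Delta_j$ be the centers of a smallest covering of $60\rho_jB$ by translates of $\rho_j^2T_j^\circ\subset A_j$. By \eqref{e:ams}, $\log|\Delta_j|\le C\log M(T_j,c\rho_j)$. Apply Lemma~\ref{l:telescope} to $K$ with the Euclidean norm, $s=c\rho$ and $\Lambda=10L/c$. For large $C_1$,
\[
\sum_j\log|\Delta_j|\le C\log(2+L)\,\log M(K,c\rho/4)\le Ck\log(2+L)\le\rho^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:ladder2}
If $w\ge1$ and a seminorm $\|\cdot\|$ satisfy \eqref{e:W}, then a ladder exists for every base $\rho$ with $\rho^2\ge480^2w+LR^2$. Moreover, $\rad(K)\le\sqrt w+we^w$.
\end{lemma}

\begin{proof}
Let $A_j=\{v:\|v\|\le\rho_j^2\}$ for $j<J$. For $v\in4A_j$, \eqref{e:breg1} gives
\[
D_U(x,v)\ge|v|^2/2-4\rho_j^2-\sqrt w|v|-LR^2\ge|v|^2/4-4\rho_j^2-w-LR^2 ,
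\]
which implies \ref{L1}. Condition \ref{L2} follows from \eqref{e:smalltomean} with $a=w$.

In this paragraph, separation and packing numbers refer to $\|\cdot\|$. Let $\Delta_j$ be a maximal $\rho_j^2$-separated subset of $60\rho_jB\cap(4A_{j+1}+A_j)$. The inclusion in \ref{L3} holds by maximality. The set $\Delta_j/\rho_j$ is a $\rho_j$-separated subset of $60B$. If $j<J-1$, it also lies in $\{\|\cdot\|\le17\rho_j\}$. Apply Lemma~\ref{l:telescope} to these levels with $T=60B$, $s=\rho$ and $\Lambda=17$, and bound the level $J-1$ directly. This gives
\[
\sum_j\log|\Delta_j|\le11\log M(60B,\rho/4).
\]
We bound the right side by a Gaussian shift argument \citep{kuelbs}. Multiply a $\rho/4$-separated subset of $60B$ by $8w/\rho$. The resulting points $z$ are $2w$-separated and have $|z|^2\le w$. The sets $z+\{\|\cdot\|\le w\}$ are disjoint. By the symmetry of $\{\|\cdot\|\le w\}$, each has Gaussian measure at least $e^{-|z|^2/2}e^{-w}$. So $\log M(60B,\rho/4)\le3w/2$, and \ref{L3} follows.

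Finally, suppose $\rad(K)>\sqrt w$. By \eqref{e:W}, some unit vector has seminorm at least $\rad(K)-\sqrt w$. By the Hahn--Banach theorem there is a vector $u$ with $|u|\ge\rad(K)-\sqrt w$ and $|\ip u\cdot|\le\|\cdot\|$. Then $e^{-w}\le\P(|\ip u\xi|\le w)\le w/|u|$.
\end{proof}

\subsection{Putting it all together}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Apply Lemma~\ref{l:ladder2} with an admissible $w\le2\cW(K)$ and $\rho^2=480^2w+LR^2+\log(10/\eps)$. Then $\rho_J\le\max\{\rho,2\rad(K)\}\le e^{C\rho^2}$, and Proposition~\ref{p:ladder} gives \eqref{e:upperW}.

Let $k=32\,\cC+3$. By Lemma~\ref{l:cap}(iii), $M(K,\sqrt k)\le e^k$. Packing a longest segment of $K$ shows that $\rad(K)\le\sqrt k\,e^k$. Lemma~\ref{l:ladder1} and Proposition~\ref{p:ladder} now give
\[
Q(\eps)\le(d\kappa/\eps)^C\exp\big(CLR^2+Ck\log^3(2+\kappa)\big).
\]
By \eqref{e:upperW} and Lemma~\ref{l:W}, the same bound holds with $\log^3(2+k)$ in place of $\log^3(2+\kappa)$. The smaller of the two bounds gives \eqref{e:upper}. Additive constants in the exponent are absorbed because $d\kappa/\eps\ge2$.

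For the $W_1$ claim, run the algorithm with total variation error $\eps'$. Its output lies in $\Omega$, and \eqref{e:tail} gives $\E_{p^*}|x|^2\le R_\Omega^2+8$. A maximal coupling and the Cauchy--Schwarz inequality bound the $W_1$ error by $3R_\Omega\sqrt{\eps'}$. We have $R_\Omega^2\le C(\rad(K)^2+\rho^2+d\log(4L))$, and $\rho^2$ depends on $\eps'$ only through the term $\log(10/\eps')$. So we can choose $1/\eps'$ polynomial in $1/\eps$, $d$, $L$, $\rad(K)$ and the remaining part of $\rho^2$. This changes only the constant $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
The lower bound is Theorem~\ref{t:lower}. For $|v|\le R$ we have $-L|v|^2\ge m|v|^2-2LR|v|$. Hence $\cU(L,m,R,K)\subset\cU(L,m,0,K+2LR\,B)$. Moreover,
\[
(K+2LR\,B)/\sqrt m\ \subset\ \lceil2\sqrt\kappa\,\rceil\,\big(K/\sqrt m+\sqrt LR\,B\big).
\]
By Lemma~\ref{l:cap}(ii), this set has capacity at most $9\kappa\,\cC_*$. Now \eqref{e:upper} gives the upper bound with $C_\kappa=C\kappa\log^3(2+\kappa)$.
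\end{proof}

\section{Properties of capacity and packing numbers}\label{s:geometry}

\subsection{Capacity}

The following comparison with metric entropy is standard \citep[see][]{yang}.

\begin{lemma}\label{l:cap}
Let $K,K'$ be compact subsets of $\R^d$.
\begin{enumerate}[label=(\roman*)]
\item $\Capa(K)\le\log N(K,rB)+r^2/2$ for every $r>0$. In particular, $M(K,\sqrt k)\le e^k$ implies $\Capa(K)\le3k/2$.
\item $\Capa(nK)\le n^2\Capa(K)$ for every positive integer $n$.
\item If $k\ge1$ and $M(K,\sqrt k)>e^k$, then $k\le32\Capa(K)+2$.
\item $\Capa(K+K')\le C(1+\Capa(K)+\Capa(K'))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $q$ be the uniform mixture of standard Gaussians placed at the centers of a smallest covering. Then $I(\theta;\theta+\xi)\le\sup_{\theta\in K}\mathrm{KL}(\mathrm N(\theta,I)\,\|\,q)\le\log N(K,rB)+r^2/2$.

(ii) Let $Y_i=\theta+\xi_i$ for $i\le n^2$, with independent noises. Then $n^{-1}\sum_iY_i$ is an observation of $n\theta$ in standard Gaussian noise. Apply data processing and the bound $I(\theta;Y_1,\dots,Y_{n^2})\le n^2I(\theta;Y_1)$.

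(iii) Let $\theta$ be uniform on a $4\sqrt k$-separated subset of $4K$ with $\lfloor e^k\rfloor+1$ points. Nearest-neighbor decoding fails with probability at most $e^ke^{-2k}<1/2$. Fano's inequality and (ii) give $k/2-1\le\Capa(4K)\le16\Capa(K)$.

(iv) Let $k=32\max\{\Capa(K),\Capa(K')\}+3$. By (iii), each of $K,K'$ is covered by at most $e^k$ balls of radius $\sqrt k$. So $N(K+K',2\sqrt kB)\le e^{2k}$, and (i) applies.
\end{proof}

\subsection{Superposing packings}

The next argument follows the telescoping step of \citet[Lemma 10]{ams}.

\begin{lemma}\label{l:telescope}
Let $T$ be compact and convex with $0\in T$, and let packing numbers refer to a seminorm $\|\cdot\|$. For all $s>0$ and $\Lambda\ge1$,
\[
\sum_{j\ge0}\log M\big(T\cap\{\|\cdot\|\le\Lambda2^js\},\,2^js\big)\le(\log_2\Lambda+5)\,\log M(T,s/4).
\]
\end{lemma}

\begin{proof}
Only finitely many terms are nonzero. Let $n=\lceil\log_2\Lambda\rceil+4$, fix $i\in\{0,\dots,n-1\}$, and put $j_l=i+nl$. Let $X_l$ be a largest packing for the term $j_l$, where $l$ ranges over a sufficiently long finite interval starting at $0$. For any choice of $x_l\in X_l$, the point $\sum_l2^{-l-1}x_l$ lies in $T$. Consider two different choices, and let $l$ be the largest index at which they differ. Since $2^{n-1}\ge8\Lambda$, the two sums are at distance more than
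\[
2^{j_l-l-1}s\Big(1-2\Lambda\sum_{t\ge1}2^{-(n-1)t}\Big)\ge s/4 .
\]
So $\prod_l|X_l|\le M(T,s/4)$. Sum over the $n$ values of $i$.
\end{proof}

\subsection{Small-ball estimates}

We use two published results. They extend to sets with empty interior by passing to the linear span.

\emph{Duality of entropy} \citep[Theorem 1]{ams}. There is a universal constant $C$ such that, for every compact convex symmetric $T$ and every $t>0$,
\begin{equation}\label{e:ams}
\log N(B,Ct\,T^\circ)\le C\log N(T,tB).
\end{equation}

\emph{The Milman--Szarek estimate} (\citealp{ms}; restated in \citealp[Proposition 5]{ams}). Let $k\ge1$ and $P=\conv(\pm S)$, where $S\subset\Lambda B$, $|S|\le e^k$ and $N(P,B)\le e^k$. Then
\begin{equation}\label{e:ms}
\E\,h_{P\cap B}(\xi)\le C\sqrt k\,\log^3(2+\Lambda).
\end{equation}

We also use Anderson's inequality: translating a symmetric convex set does not increase its standard Gaussian measure.

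\begin{lemma}\label{l:smallball}
Let $k\ge1$, $r>0$ and $P=\conv(\pm S)$, where $S\subset\Lambda rB$, $|S|\le e^k$ and $M(P,r)\le e^k$. Then
\[
\P\big(h_P(\xi)\le Cr\sqrt k\,\log^3(2+\Lambda)\big)\ge e^{-Ck}.
\]
\end{lemma}

\begin{proof}
By scaling, take $r=1$. Let $a$ be twice the right side of \eqref{e:ms}. With probability at least $1/2$ we have $h_{P\cap B}(\xi)\le a$, which implies $\xi\in aP^\circ+aB$. By \eqref{e:ams}, this set is covered by $e^{Ck}$ translates of $CaP^\circ$. One of them has Gaussian measure at least $e^{-Ck}/2$. Anderson's inequality completes the proof.
\end{proof}

\begin{lemma}\label{l:W}
If $k\ge1$ and $M(K,\sqrt k)\le e^k$, then $\cW(K)\le Ck\log^3(2+k)$.
\end{lemma}

\begin{proof}
Choose $\theta_1,\theta_2,\ldots\in K$ for as long as possible, each at distance more than $2k^{3/2}$ from the span of its predecessors. Suppose that $n=\lceil2k\rceil\le3k$ choices could be made. The $2^n$ points $n^{-1}\sum_i\pm\theta_i$ lie in $K$. Looking at the last index where the signs differ shows that they are $\sqrt k$-separated. This is impossible, since $2^n>e^k$. So the chosen points span a subspace $E$ of dimension at most $3k$, and $K\subset E+2k^{3/2}B$.

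Let $K_1$ and $K_2$ be the orthogonal projections of $K$ onto $E$ and $E^\perp$. Projections do not increase packing numbers. Let $S$ be a maximal $\sqrt k$-separated subset of $K_2$, put $P=\conv(\pm S)$, and define
\[
\|v\|=h_{K_1}(v)+h_P(v).
\]
Then $h_K(v)\le\|v\|+\sqrt k|v|$, and the two terms of $\|\xi\|$ are independent.

By Lemma~\ref{l:smallball} with $r=\sqrt k$ and $\Lambda=2k$, we have $h_P(\xi)\le Ck\log^3(2+k)$ with probability at least $e^{-Ck}$. The projection of $\xi$ onto $E$ lies in the ball of radius $\sqrt{6k}$ with probability at least $1/2$. By \eqref{e:ams} in $E$, this ball is covered by $e^{Ck}$ translates of $\{h_{K_1}\le Ck\}$. Anderson's inequality gives $\P(h_{K_1}(\xi)\le Ck)\ge e^{-Ck}/2$. So \eqref{e:W} holds with $w=Ck\log^3(2+k)$.
\end{proof}

\subsection{The examples}

\begin{lemma}\label{l:examples}
In each row of the table in Section~\ref{s:examples}, $\cW(K)\le C(1+\mathcal E)$ and $\mathcal E\le C(1+\Capa(K))$. In row (c) the constants depend on $\alpha$. In row (a), also $\Capa(K)\le\mathcal E/2$.
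\end{lemma}

\begin{proof}
(a) If $G^2\le n$, use the zero seminorm with $w=1+G^2$. Otherwise let $\|v\|$ be $G$ times the length of the projection of $v$ onto the subspace. In an orthonormal basis of that subspace,
\[
\P(\|\xi\|\le n)\ge\P\big(|\xi_i|\le\sqrt n/G\text{ for all }i\le n\big)\ge(c\sqrt n/G)^n\ge e^{-C\mathcal E}.
\]
For the lower bound, let $u=G^2/n$ and $k=\mathcal E/4$. Comparing volumes and using $u/\log(1+u)\ge\sqrt{1+u}$,
\[
\log M(K,\sqrt k)\ge\frac n2\log\frac{G^2}k=\frac n2\log\frac{4u}{\log(1+u)}>k .
\]
If $k\ge1$, apply Lemma~\ref{l:cap}(iii); otherwise there is nothing to prove. The bound $\Capa(K)\le\mathcal E/2$ is the capacity of the Gaussian channel under an average power constraint.

(b) Take $\|\cdot\|=h_K$. Since $\E h_K(\xi)\le G\sqrt{2\log(2n)}$, Markov's inequality bounds $\cW(K)$. This argument works for any vectors of length at most one in place of the $e_i$.

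For the lower bound we may assume that $n$ is large, since $\mathcal E$ is bounded otherwise. Let $s=\lceil G/\sqrt{\log n}\rceil\le\sqrt n$. The Gilbert--Varshamov bound gives $e^{cs\log n}$ subsets of $\{1,\dots,n\}$ of size $s$ whose pairwise symmetric differences have size at least $s/2$. Their indicator vectors, multiplied by $G/s$, lie in $K$ and have pairwise squared distances at least $G^2/(2s)$. Both $s\log n$ and $G^2/s$ are at least $c\mathcal E$. Apply Lemma~\ref{l:cap}(iii).

(c) Let $n=\lceil\mathcal E\rceil$ and $a_i=Gi^{-\alpha}$, so that $c\sqrt n\le a_n\le\sqrt n$. Take $\|v\|^2=\sum_{i\le n}a_i^2v_i^2$. Then $h_K(v)\le\|v\|+\sqrt n|v|$, and
\[
\P(\|\xi\|\le n)\ge\prod_{i\le n}\P\big(|\xi_i|\le(i/n)^\alpha\big)\ge c^n\Big(\frac{n!}{n^n}\Big)^\alpha\ge e^{-Cn}.
\]
For the lower bound, $K$ contains an $n$-dimensional ball of radius $a_n\ge c\sqrt n$, and (a) applies.
\end{proof}

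\end{document}
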